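# A Tight Bound on Affine Reductions from Weighted Balanced Flows to One Maximum Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamiyama reduced the weighted balanced flow problem to the lexicographically optimal flow problem by adding one arc per source. We determine the size needed to reach the ordinary maximum flow problem instead. We consider affine reductions: the new capacities are affine functions of the old ones, and the surpluses are recovered by an affine map that may depend on the optimal residual graph. For a network with $b$ sources and $m$ arcs, we give such a reduction with at most $4bm$ arcs. We then show that some equality networks, with integer weights of polynomial bit length, require more than $bm/96$ arcs, even if arc costs are allowed. For unit weights, we prove a lower bound of $\Omega(bm/\log m)$ when the amount spent by each buyer must appear directly as an arc flow.

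**Keywords:** balanced flow, lexicographically optimal flow, maximum flow, lower bound

## 1. Introduction

Balanced flows in equality networks were introduced by Devanur, Papadimitriou, Saberi, and Vazirani [1], and they drive combinatorial algorithms for linear markets [1, 2]. With $b$ buyers, the method of [1] finds one by $O(b)$ maximum flow computations, each depending on earlier answers. The related decomposition methods of [3, 4] are also adaptive. Darwish and Mehlhorn [5] replaced this sequence by one parametric maximum flow computation [6]. Kamiyama [7] allowed weights and general networks, and showed that it suffices to add $b$ arcs and find one lexicographically optimal flow [8].

We ask whether this reduction can be improved so that its target is one *ordinary* maximum flow. We study *affine reductions*, defined in Section 4. As in [7], the new network may depend on the graph, the weights, and the budgets, while the remaining capacities enter affinely. For networks with $m$ arcs, we prove the following.

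- One maximum flow in a network with at most $4bm$ arcs yields a balanced flow (Theorem 1).
- This size is optimal among affine reductions, up to a constant factor. The lower bound holds for weighted equality networks with $m$ of any order between $b$ and $b^2$, even when the target is a minimum-cost flow (Theorem 2).
- For unit weights, $\Omega(bm/\log m)$ arcs are necessary if the capacities are affine and, as in [7], the answer is read directly from arcs of the new network (Theorem 3).

Thus, within this model, an ordinary maximum flow suffices, but a slight modification of the network does not. These results concern the size of a reduction, and they do not change the known running times.

The closest earlier work to Theorem 1 that we know is in scheduling. Chudak and Hochbaum [9] gave a relaxation on pairs of jobs that is solved by one minimum cut, and Correa and Schulz [10] related its optimal solutions to the Sidney decomposition of a partial order. Our network also has a vertex for each pair. It handles arbitrary capacitated networks and recovers the flow as well as the decomposition. Fiorini and Pashkovich [11] proved size lower bounds for uncapacitated flow formulations, where the input enters through the objective. We know of no published lower bound for the reductions studied here. Choosing hard numerical coefficients, as we do in Theorem 2, is in the spirit of Strassen [12].

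## 2. Preliminaries

For a real function $\xi$ on a finite set, we write $\xi(X):=\sum_{u\in X}\xi(u)$. The unit vector of an element $u$ is $\chi_u$.

A *network* $N=(D,c)$ consists of a directed graph $D=(V,A)$ and capacities $c\colon A\to\mathbb R_+$. It has a set $S$ of sources, which no arc enters, and a sink $t\notin S$, which no arc leaves. A *feasible flow* is a function $f$ with $0\le f\le c$ that is conserved outside $S\cup\{t\}$. The amount leaving a source $v$ is $\mathrm{val}_f(v)$. A *maximum flow* maximizes $\mathrm{val}_f(S)$.

The *residual graph* of $f$ has a forward copy of an arc $a$ if $f(a)<c(a)$, and a backward copy if $f(a)>0$. Both copies are labelled by $a$. Let $\delta^+(X)$ and $\delta^-(X)$ be the sets of arcs leaving and entering $X$. For $X\subseteq V\setminus\{t\}$,
$$\mathrm{val}_f(X\cap S)=f(\delta^+(X))-f(\delta^-(X))\le c(\delta^+(X)).\tag{1}$$
We call $X$ *tight* for $f$ if equality holds, that is, if no residual arc leaves $X$. For $U\subseteq S$, let $\rho(U)$ be the maximum of $\mathrm{val}_f(U)$ over all feasible flows. We say that $f$ *attains* $U$ if $\mathrm{val}_f(U)=\rho(U)$. The next fact is standard.

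**Lemma 1.** *Let $f$ attain $U$, and let $X(U)$ be the set of vertices reachable from $U$ in its residual graph. Then $X(U)\cap(S\cup\{t\})=U$, the set $X(U)$ is tight for $f$, and it does not depend on the choice of $f$.*

*Proof.* A residual path from $U$ to $(S\setminus U)\cup\{t\}$ would let us increase $\mathrm{val}_f(U)$. No residual arc leaves $X(U)$, so it is tight and $c(\delta^+(X(U)))=\rho(U)$. By (1), it is tight for every flow $g$ attaining $U$. Hence it contains the corresponding set for $g$, and symmetry gives equality. □

## 3. Balanced Flows

We use the setting of [7]. An instance $I=(N,\omega,e)$ consists of a network, weights $\omega(v)\ge1$, and budgets $e(v)\ge 0$ for $v\in S$. All data are rational, and $D$ has no loops, parallel arcs, or isolated vertices. Each source $v$ has exactly one leaving arc, which has capacity $e(v)$ and does not enter $t$. Put $b:=|S|$ and $m:=|A|$, so that $b\le m$.

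The *surplus* of $v$ is $r_f(v):=e(v)-\mathrm{val}_f(v)$, and its *level* is $r_f(v)/\omega(v)$. A *balanced flow* is a maximum flow that minimizes $\sum_{v\in S}r_f(v)^2/\omega(v)$. By strict convexity, all balanced flows have the same surplus vector.

By [3, Theorem 3.3], the *lexicographically optimal flows* are exactly the maximum flows that minimize $\sum_{v\in S}\mathrm{val}_f(v)^2/\omega(v)$. We use only this description of them.

**Lemma 2** (Kamiyama [7, Theorem 1])**.** *Put $M:=\max_{v\in S}e(v)$. Obtain $N'=(D',c')$ from $N$ by adding an arc $(v,t)$ of capacity $\omega(v)M-e(v)$ for each $v\in S$. Then every lexicographically optimal flow in $N'$ restricts to a balanced flow of $I$.*

In an *equality network*, each source leads to its own *buyer*, with which we identify it. Arcs run from buyers to *goods*, and they have the non-restrictive capacity $e(S)$. Each good has an arc to $t$, whose capacity is its *price*. The numbers of buyers and goods may differ. We call the flow from a buyer to a good a *payment*. We need the following weighted form of the optimality criterion of [1].

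**Lemma 3.** *Let $f$ be a feasible flow in an equality network. Suppose that every good is fully paid, and is paid only by buyers of the highest level among its neighbors. Then $f$ is balanced.*

*Proof.* Clearly $f$ is a maximum flow, so every maximum flow $g$ pays all goods fully. Let $\eta$ be the level function of $f$. The assumption gives $\sum_v\eta(v)\mathrm{val}_g(v)\le\sum_v\eta(v)\mathrm{val}_f(v)$. Therefore
$$\sum_v\frac{r_g(v)^2}{\omega(v)}\ge\sum_v\frac{r_f(v)^2}{\omega(v)}+2\sum_v\eta(v)\bigl(\mathrm{val}_f(v)-\mathrm{val}_g(v)\bigr)\ge\sum_v\frac{r_f(v)^2}{\omega(v)}.\qquad\square$$

## 4. Affine Reductions

Fix an instance $I$ and a set $P$ of arcs that do not leave sources. For $p\in\mathbb Q_+^P$, let $I(p)$ be the instance in which the capacities on $P$ are replaced by $p$.

A *target* for $(I,P)$ consists of a directed graph $\hat D$ with one source and one sink, fixed real arc costs, and non-negative capacities $\hat c_p$ that are affine functions of $p$ with real coefficients. Its *size* is the number of arcs of $\hat D$. An *optimal flow for $p$* is a maximum flow of minimum cost in $(\hat D,\hat c_p)$. If all costs are zero, this is just a maximum flow.

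- A target is an *affine reduction* if each residual graph $G$ can be assigned an affine map $\Phi_G$ with the following property. Whenever an optimal flow for $p$ has residual graph $G$, the balanced surplus vector of $I(p)$ is $\Phi_G(p)$.
- A target is a *direct reduction* if each $v\in S$ can be assigned an arc of $\hat D$ with the following property. Every optimal flow for every $p$ puts on this arc the amount that leaves $v$ in a balanced flow of $I(p)$.

We place no computational restriction on how the target depends on $(I,P)$, or on how $\Phi_G$ depends on $G$. Note that the capacities in Lemma 2 are affine in $p$, and that the answer there is read directly from arcs.

The next lemma contains what we need about targets. We use the standard facts on basic solutions and optimality conditions in [13].

**Lemma 4.** *Consider a target of size $\mu$.*

1. *For each $p$, there is an optimal flow whose value on every arc has the form $\tau\cdot\hat c_p$ with $\tau\in\{0,\pm1\}^\mu$.*
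2. *Suppose that $\tau\cdot\hat c_p$ and $\tau\cdot\hat c_{p'}$ have the same sign in $\{+,0,-\}$ for all $\tau\in\{0,\pm1\}^\mu$. Then the optimal flows for $p$ and for $p'$ have the same set of residual graphs.*

*Proof.* Identify the source with the sink, so that flows become circulations. A basic solution $f$ is specified by a maximal forest and a choice of $f(a)=0$ or $f(a)=\hat c_p(a)$ for each arc outside it. The flow on a forest arc is a $\{0,\pm1\}$-combination of the capacities of arcs outside the forest. Hence, for every arc $a$, both $f(a)$ and $\hat c_p(a)-f(a)$ have the form $\tau\cdot\hat c_p$, where $\tau$ depends only on $a$ and the specification. Some optimal flow is basic, which proves the first part.

Under the assumption of the second part, the same specifications are feasible for $p$ and $p'$, and they have the same residual graphs. Every feasible flow is a convex combination, with positive coefficients, of feasible basic solutions. Its residual graph is the union of theirs. So the same residual graphs occur for $p$ and $p'$. Finally, optimality is a property of the residual graph in $\hat D$: it has no augmenting path and no cycle of negative cost. □

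## 5. Main Results

### 5.1. One maximum flow suffices

Let $I$ be an instance, and let $N'$ be the network of Lemma 2. We construct a network $N^\times$ as follows.

- For each $v\in S$, take a copy $N_v^+$ of $N'$ with capacities $\omega(v)c'$.
- For each $u\in S$, take a copy $N_u^-$ of $N'$ with capacities $\omega(u)c'$ and all arcs reversed.
- For all $u,v\in S$, identify the vertex $u$ of $N_v^+$ with the vertex $v$ of $N_u^-$. Call this vertex $\langle u,v\rangle$.
- Merge the copies of $t$ in the networks $N_u^-$ into the single source $s^\times$. Merge those in the networks $N_v^+$ into the sink.

**Theorem 1.** *The network $N^\times$ has at most $4bm$ arcs. From any maximum flow in $N^\times$, a balanced flow of $I$ can be computed with $O(bm)$ arithmetic operations and comparisons. Moreover, $N^\times$ with zero costs is an affine reduction of $(I,P)$ for every $P$.*

*Proof.* The number of arcs is $2b(m+b)\le4bm$. After dividing by the weights, a feasible flow in $N^\times$ is the same as a family of feasible flows $f_v$ and $g_u$ in $N'$, for $u,v\in S$, such that
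$$z(u,v):=\omega(v)\,\mathrm{val}_{f_v}(u)=\omega(u)\,\mathrm{val}_{g_u}(v).\tag{2}$$
Its value is $\sum_{u,v}z(u,v)$. Below, $\rho$ and $X(\cdot)$ refer to $N'$.

Let $f^*$ be a lexicographically optimal flow in $N'$, and put $\lambda(v):=\mathrm{val}_{f^*}(v)/\omega(v)$. Let $\lambda_1<\dots<\lambda_\ell$ be the values of $\lambda$. Define
$$B_i:=\lambda^{-1}(\lambda_i),\qquad S_i:=B_1\cup\dots\cup B_i,\qquad S_0:=\emptyset,$$
and write $i(v)$ for the index with $v\in B_{i(v)}$.

In the residual graph of $f^*$, no path leads from $S_i$ to $t$. No path leads from $S_i$ to $S\setminus S_i$ either, since a small augmentation would decrease $\sum_v\mathrm{val}_{f^*}(v)^2/\omega(v)$. Applying (1) to the set reachable from $S_i$ shows that $f^*$ attains $S_i$. Thus
$$\rho(S_i)=\sum_{u\in S_i}\omega(u)\lambda(u),\tag{3}$$
and the sets $X_i:=X(S_i)$ satisfy $\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_\ell$.

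*Step 1: the maximum flows in $N^\times$.* By scaling down the paths in a decomposition of $f^*$, we obtain for each $v\in S$ a feasible flow $\varphi_v\le f^*$ with
$$\mathrm{val}_{\varphi_v}(u)=\omega(u)\min\{\lambda(u),\lambda(v)\}\qquad(u\in S).$$
The choice $f_v=g_v=\varphi_v$ satisfies (2), and its value is
$$\Gamma:=\sum_{u,v}\omega(u)\omega(v)\min\{\lambda(u),\lambda(v)\}.$$
For an arbitrary feasible flow in $N^\times$, separate the pairs with $\lambda(u)<\lambda(v)$ from the others. By (2) and (3),
$$\begin{aligned}\sum_{u,v}z(u,v)&=\sum_v\omega(v)\,\mathrm{val}_{f_v}(S_{i(v)-1})+\sum_u\omega(u)\,\mathrm{val}_{g_u}(S_{i(u)})\\&\le\sum_v\omega(v)\bigl(\rho(S_{i(v)-1})+\rho(S_{i(v)})\bigr)=\Gamma.\end{aligned}$$
Separating the pairs with $\lambda(v)<\lambda(u)$ gives the same estimate with $f$ and $g$ exchanged. Hence the maximum value is $\Gamma$, and every maximum flow has the following property:
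$$\text{for }v\in B_i,\text{ each of }f_v\text{ and }g_v\text{ attains both }S_{i-1}\text{ and }S_i.\tag{4}$$

*Step 2: recovering the sets $B_i$ and $X_i$.* Let $G$ be the residual graph of a maximum flow in $N^\times$. We claim that $\langle u,v\rangle$ is reachable from $s^\times$ in $G$ if and only if $\lambda(u)<\lambda(v)$.

Let $Z$ consist of $X_{i(v)-1}$ in each $N_v^+$ and of $V\setminus X_{i(u)}$ in each $N_u^-$. Both rules put $\langle u,v\rangle$ in $Z$ exactly when $\lambda(u)<\lambda(v)$, and $s^\times\in Z$. By (4) and Lemma 1, no arc of $G$ leaves $Z$. This proves one direction.

For the converse, Lemma 1 applied to $N^\times$ lets us use the maximum flow with $f_v=g_v=\varphi_v$ for all $v$. If $\lambda(u)<\lambda(v)$, then $f^*-\varphi_u$ sends a positive amount from $v$. So $N'$ has a path from $v$ to $t$ on which $\varphi_u$ saturates no arc. Its reverse in $N_u^-$ is a residual path from $s^\times$ to $\langle u,v\rangle$.

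Thus $G$ determines $B_1,\dots,B_\ell$. It also determines $X_i$, which is the set reachable from $S_i$ in the residual graph of $f_v$ for any $v\in B_i$. By (3),
$$\lambda_i=\frac{c'(\delta^+(X_i))-c'(\delta^+(X_{i-1}))}{\omega(B_i)}.$$
The flow $f^*$ saturates the added arcs, so the balanced surplus of $u\in B_i$ is $\omega(u)(M-\lambda_i)$. For fixed $G$, this is affine in $p$. Hence $N^\times$ is an affine reduction.

*Step 3: recovering a flow.* From the given maximum flow, define
$$\bar f_i:=\frac1{\omega(B_i)}\sum_{v\in B_i}\omega(v)f_v.$$
This is a feasible flow in $N'$, and $X_{i-1}$ and $X_i$ are tight for it. For $u\in B_i$, (2), (3), and (4) give
$$\mathrm{val}_{\bar f_i}(u)=\frac{\omega(u)\,\mathrm{val}_{g_u}(B_i)}{\omega(B_i)}=\omega(u)\lambda_i.\tag{5}$$

Put $V_i:=X_i\setminus X_{i-1}$ for $i<\ell$, and $V_\ell:=V\setminus X_{\ell-1}$. Then $B_i\subseteq V_i$. Define $f(a):=\bar f_i(a)$ when the tail of $a$ lies in $V_i$. Consider an arc $a$ from $V_i$ to $V_j$.

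- If $i<j$, then $a$ leaves $X_i$ and $X_{j-1}$, so $\bar f_i(a)=\bar f_j(a)=c'(a)$.
- If $i>j$, then $a$ enters $X_{i-1}$ and $X_j$, so $\bar f_i(a)=\bar f_j(a)=0$.

Hence $f$ agrees with $\bar f_i$ on all arcs incident with $V_i$. It follows that $f$ is feasible, and (5) gives $\mathrm{val}_f=\mathrm{val}_{f^*}$. So $f$ is lexicographically optimal, and it restricts to a balanced flow by Lemma 2. The graph searches and the averaging take $O(bm)$ operations. □

### 5.2. A family of equality networks

Fix integers $b\ge24$ and $q$ with $b\le q\le\binom{\lfloor b/3\rfloor}{2}$. Let $H$ be a simple graph with $\lfloor b/3\rfloor$ vertices and $q$ edges, and let $H'$ be a disjoint copy of it. We write $h'$ for the copy of an edge $h$, and regard edges as sets of two vertices. Put $K:=b-1-2\lfloor b/3\rfloor$. We define an equality network $I_{b,q}$ as follows.

- The buyers are the vertices of $H$ and $H'$, together with $y,w_1,\dots,w_K$.
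- Let $J$ be the graph formed by $H$, $H'$, and an edge from $y$ to every other buyer. Each edge of $J$ is a *shared good*, adjacent to its two ends.
- Each buyer also has a *private good*, adjacent only to that buyer.
- The weights $\omega(w_k)$ are positive integers to be chosen later, and all other weights are $1$. The budgets are $e(v):=4b\,\omega(v)$.

There are $b$ buyers and $m=6b+6q-3$ arcs. Since $q>m/12$ and $K\ge b/4$,
$$qK>bm/48.\tag{6}$$
Only the prices vary, so $P$ is the set of arcs entering $t$. Let $E$ be the set of the $2q$ goods that are edges of $H$ or $H'$.

**Lemma 5.** *Let $h$ be an edge of $H$, let $Y\subseteq\{w_1,\dots,w_K\}$, and put $\sigma:=3+\omega(Y)$. There is a positive integer price vector $p^0$ such that, for all sufficiently small $\xi\in\mathbb Q^E$, the balanced surplus of $y$ at prices $p^0+\xi$ is*
$$1-\max\left\{\frac{\xi_h}{\sigma},\ \frac{\xi_h+\xi_{h'}}{\sigma+2}\right\}.\tag{7}$$

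*Proof.* Put $C_1:=\{y\}\cup h\cup Y$ and $C_2:=h'$. Then $\omega(C_1)=\sigma$ and $\omega(C_2)=2$, and each set induces a connected subgraph of $J$. Let $\eta$ equal $1$ on $C_1\cup C_2$ and take distinct values in $\{2,\dots,b\}$ on the other buyers.

Give each shared good the price $2$, and pay for it as follows.

- If both ends lie in $C_1$, or both lie in $C_2$, each end pays $1$.
- If it joins $C_1$ and $C_2$, the end in $C_2$ pays $2$.
- Otherwise, the end with the larger value of $\eta$ pays $2$.

Each buyer pays at most $2(b-1)$ for shared goods, whereas $e(v)-\eta(v)\omega(v)\ge3b$. So we can give the private good of $v$ a positive integer price such that, after paying it, $v$ has level $\eta(v)$. This defines $p^0$.

Now add $\xi$ to the prices. Each good in $E\setminus\{h,h'\}$ is paid by one buyer outside $C_1\cup C_2$, who absorbs its change of price. Let one end of $h$ absorb $\xi_h$, and one end of $h'$ absorb $\xi_{h'}$. Put
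$$\varepsilon:=\max\left\{0,\ \frac{\sigma\xi_{h'}-2\xi_h}{\sigma+2}\right\}.$$
On one good joining $y$ to $C_2$, let $y$ take over $\varepsilon$ of the payment. The total spending of $C_1$ has now changed by $\xi_h+\varepsilon$, and that of $C_2$ by $\xi_{h'}-\varepsilon$. Within each set, distribute this change in proportion to the weights by shifting payments along a spanning tree. These payments were all $1$, so they stay positive for small $\xi$. The surpluses also stay positive.

The buyers in $C_1$ now have level $1-(\xi_h+\varepsilon)/\sigma$, which equals (7). The buyers in $C_2$ have level $1-(\xi_{h'}-\varepsilon)/2$. The second level is at least the first, and they are equal if $\varepsilon>0$. All strict inequalities between values of $\eta$ persist for small $\xi$. By Lemma 3, the flow is balanced. Since $\omega(y)=1$, the surplus of $y$ equals its level. □

For a target of size $\mu$, let $\Lambda$ be the $\mu\times E$ matrix such that $\hat c_{p+\xi}=\hat c_p+\Lambda\xi$ for changes $\xi$ of the prices in $E$. It does not depend on $p$. We regard $\tau\in\{0,\pm1\}^\mu$ as a row vector.

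**Lemma 6.** *Consider an affine reduction of $I_{b,q}$ of size $\mu$. For all $h$, $Y$, and $\sigma$ as in Lemma 5, there are $\tau\in\{0,\pm1\}^\mu$ and a real number $\alpha\ne0$ with*
$$\tau\Lambda=\alpha\left(\chi_h-\frac\sigma2\chi_{h'}\right).$$

*Proof.* The two linear functions in (7) agree exactly on the hyperplane $\Pi:=\{\xi\in\mathbb R^E\mid 2\xi_h=\sigma\xi_{h'}\}$. It suffices to show that $\Pi$ is the zero set of one of the affine functions $\xi\mapsto\tau\cdot\hat c_{p^0}+\tau\Lambda\xi$.

Suppose not. Then each of these finitely many functions is either identically zero or does not vanish identically on $\Pi$. So there is a ball, centered on $\Pi$ and arbitrarily close to the origin, on which all of them have constant sign. By Lemma 4, a single residual graph $G$ belongs to an optimal flow at every rational point of this ball. At these points, the surplus of $y$ is given by the affine map $\Phi_G$. But (7) is continuous and is not affine on any ball centered on $\Pi$. This is a contradiction. □

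### 5.3. Lower bounds

**Theorem 2.** *Let $b\ge24$ and $b\le q\le\binom{\lfloor b/3\rfloor}{2}$, and let $m=6b+6q-3$.*

1. *There are positive integer weights with $O(b^2m^2)$ bits such that every affine reduction of $I_{b,q}$ has size greater than $bm/96$.*
2. *For the explicit weights $\omega(w_k)=2^{k-1}$, every affine reduction of $I_{b,q}$ has size at least $bm/(48\log_2m)$.*

*Proof.* For the first part, put $\mu:=\lfloor qK/2\rfloor$ and $T:=K\cdot3^{\mu qK}+1$. We choose $(\omega(w_1),\dots,\omega(w_K))$ from $\{1,\dots,T\}^K$. Write $\theta_k:=(3+\omega(w_k))/2$, and let $h_1,\dots,h_q$ be the edges of $H$.

Call a weight vector *compatible* with an array $(\tau_{j,k})_{j\le q,\,k\le K}$ of vectors in $\{0,\pm1\}^\mu$ if there are a real $\mu\times E$ matrix $\Lambda$ and non-zero real numbers $\alpha_{j,k}$ such that
$$\tau_{j,k}\Lambda=\alpha_{j,k}\bigl(\chi_{h_j}-\theta_k\chi_{h_j'}\bigr)\quad\text{for all }j,k.\tag{8}$$
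If a weight vector admits an affine reduction of size at most $\mu$, then it is compatible with some array. This follows from Lemma 6 with $Y=\{w_k\}$, after padding with zeros.

We claim that a fixed array is compatible with at most $KT^{K-1}$ weight vectors. For $0\le j\le q$, define
$$L_j:=\{x\in\mathbb R^\mu\mid\tau_{i,k}\,x=0\text{ for all }i\le j\text{ and all }k\}.$$
These spaces decrease from $L_0=\mathbb R^\mu$. So we can fix an index $j\ge 1$ with
$$d:=\dim L_{j-1}-\dim L_j\le\mu/q\le K/2.$$
The image of $L_{j-1}$ under $x\mapsto(\tau_{j,k}\,x)_{k\le K}$ has dimension $d$. Fix a $K\times d$ matrix $W$ whose columns form a basis of this image, and let $W_k$ be its $k$th row. Both $j$ and $W$ depend only on the array.

Consider a compatible weight vector. By (8), the columns of $\Lambda$ indexed by $h_j$ and $h_j'$ lie in $L_{j-1}$. Hence there are $x,x'\in\mathbb R^d$ such that
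$$W_kx=\alpha_{j,k}\ne0\quad\text{and}\quad W_kx'=-\theta_k\alpha_{j,k}\quad\text{for all }k.$$
The $K$ vectors $\gamma_k:=(\theta_kW_k,\,W_k)\in\mathbb R^{2d}$ are orthogonal to the non-zero vector $(x,x')$. They therefore span a space of dimension at most $2d-1<K$. So some $\gamma_k$ lies in the span of $\gamma_1,\dots,\gamma_{k-1}$. Assign the least such $k$ to the weight vector.

Suppose that two compatible weight vectors are assigned the same $k$ and agree in their first $k-1$ entries. If their $k$th entries differed, subtracting their vectors $\gamma_k$ would put $(W_k,0)$ in the span of $\gamma_1,\dots,\gamma_{k-1}$. This would give $W_kx=0$, a contradiction. So each $k$ is assigned to at most $T^{K-1}$ weight vectors, which proves the claim.

There are $3^{\mu qK}$ arrays, and $3^{\mu qK}KT^{K-1}<T^K$. Thus some weight vector is compatible with no array. For this vector, every affine reduction has size greater than $qK/2$, which exceeds $bm/96$ by (6). Finally, $\log T=O(b^2m^2)$.

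For the second part, let $\mu$ be the size of an affine reduction. The $2^K$ sets $Y$ now give distinct values of $\sigma$. Fix vectors $\tau_{h,Y}$ as in Lemma 6. Choose a set $Y_h$ for each edge $h$ of $H$, and form the sum $\sum_h\tau_{h,Y_h}$. After multiplication by $\Lambda$, the ratio of the entries at $h'$ and $h$ determines $Y_h$. So the $2^{qK}$ sums are distinct. They lie in $\{-q,\dots,q\}^\mu$, and hence $(2q+1)^\mu\ge2^{qK}$. The bound follows from (6) and $2q+1\le m$. □

We finally consider unit weights, which are the weights used in [1, 5].

**Theorem 3.** *Let $b$, $q$, and $m$ be as in Theorem 2, and let all weights be $1$. Then every direct reduction of $I_{b,q}$ has size $\Omega(bm/\log m)$.*

*Proof.* Let $\mu$ be the size, and let $\mathcal P$ be the set of odd primes not exceeding $K$. Take an edge $h$ of $H$ and $\sigma\in\mathcal P$, and apply Lemma 5 with $|Y|=\sigma-3$. For small rational $\xi$ with $2\xi_h>\sigma\xi_{h'}$, the buyer $y$ spends $e(y)-1+\xi_h/\sigma$.

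By Lemma 4, at each such point this amount equals $\tau\cdot\hat c_{p^0}+\tau\Lambda\xi$ for some $\tau\in\{0,\pm1\}^\mu$. Finitely many hyperplanes cannot cover the rational points of a non-empty open set. So one of these equations holds identically in $\xi$, and we obtain a vector $\tau_{h,\sigma}\in\{0,\pm1\}^\mu$ with
$$\tau_{h,\sigma}\Lambda=\chi_h/\sigma.$$

Choose integers $0\le n_{h,\sigma}<\sigma$, and form the sum $\sum_{h,\sigma}n_{h,\sigma}\tau_{h,\sigma}$. After multiplication by $\Lambda$, its entry at $h$ is $\sum_\sigma n_{h,\sigma}/\sigma$. This number determines every $n_{h,\sigma}$, as one sees by multiplying by the product of the primes in $\mathcal P$ and reducing modulo $\sigma$. So all these sums are distinct. Their entries are integers of absolute value at most $qK^2$, and hence
$$(2qK^2+1)^\mu\ge\Bigl(\prod_{\sigma\in\mathcal P}\sigma\Bigr)^q.$$
Chebyshev's estimate [14, Chapter XXII] gives $\sum_{\sigma\in\mathcal P}\log\sigma=\Omega(K)$. Together with (6), this yields $\mu=\Omega(bm/\log m)$. □

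In $I_{b,q}$, the budgets are proportional to the weights. The two quadratic objectives of Section 3 then differ by a constant on the maximum flows. So Theorems 2 and 3 also hold for the lexicographically optimal flow problem.

Theorems 1 and 2 show that the worst-case size of an affine reduction for the weighted problem of [7] is $\Theta(bm)$, for $m$ of any order between $b$ and $b^2$. For unit weights, Theorem 3 covers only direct reductions. We leave open whether general affine reductions can be smaller in that case.
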